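# Sharp Depth Thresholds for "More Scattered" under Normal Mixing and Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract**

We investigate whether a mixture of distributions, each more scattered than the standard normal in the halfspace depth sense of Zuo and Serfling, is again more scattered. Their theorem to this effect assumes nested depth regions. In dimension $d\ge2$, without nesting, the conclusion can fail at any prescribed depth in $(0,1/2)$. For normal components it holds, with no loss of volume, below thresholds that we determine asymptotically as $d\to\infty$. For arbitrary normal mixtures, with unrestricted means and any number of components, the threshold is $1/(2d)$. For the centered two-component Tukey model with arbitrary contaminating covariance, it is $(\log d)^2/(2d)$. Examples show that both thresholds, including their constants, are best possible.

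*AMS Subject Classification:* Primary 62H05; Secondary 52A40, 62G35.

*Key words and phrases:* More scattered; halfspace depth; normal mixture; contamination; John ellipsoid.

## 1 Introduction

Depth-trimmed regions permit multivariate distributions to be compared by volume. Let $HD(x,P)$ be the infimum of $P(H)$ over closed halfspaces $H\ni x$, and put
$$D^\alpha(P)=\{x\in\mathbf R^d: HD(x,P)\ge\alpha\},\qquad \varphi^\alpha(P)=\operatorname{vol}D^\alpha(P).$$
Following Zuo and Serfling (2000), hereafter ZS, we call $P$ *more scattered* than $Q$, written $P\overset{sc}{\ge}Q$, if $\varphi^\alpha(P)\ge\varphi^\alpha(Q)$ for all $\alpha>0$.

ZS ask whether contamination by a more scattered distribution increases scatter. Their Theorem 4.3, extending a univariate result of Bickel and Lehmann (1976), gives an affirmative answer when the depth regions of the two distributions are nested. Their Corollary 4.2 applies this to contamination of $N=N_d(0,I)$ by $N_d(0,\sigma^2I)$, $\sigma>1$.

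Nesting is much stronger than the ordering itself. The regions of $N_d(\mu,\Sigma)$ are affine images of those of $N$, so
$$N_d(\mu,\Sigma)\overset{sc}{\ge}N\iff\det\Sigma\ge1.$$
(The condition $\Sigma-I\ge0$ in Theorem 4.4 of the 1999 manuscript of ZS is sufficient but not necessary.) Let $\mathcal M_d$ be the class of all mixtures, finite or not, of normal distributions satisfying $\det\Sigma\ge1$. We determine how far the results of ZS extend by studying the inequality
$$\varphi^\alpha(P)\ge\varphi^\alpha(N).\tag{1}$$
For $d\ge2$ and fixed $\eta\in(0,1)$, the findings are as follows.

- For *general contaminants* more scattered than $N$, (1) can fail at any given $\alpha\in(0,1/2)$ and any given contamination fraction in $(0,1)$. (See Theorem 2.1.)
- For *all of* $\mathcal M_d$, (1) holds if $\alpha\le(1-\eta)/(2d)$ and $d$ is large. For $\alpha\ge1/(2d)$, the infimum of $\varphi^\alpha$ on $\mathcal M_d$ is zero. (See Theorem 3.2 and Example 2.1.)
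- For *finite mixtures in $\mathcal M_d$ with weights at least* $\theta_0$, (1) holds in every dimension if $\alpha\le\theta_0/7$. For small $\alpha$, the number 7 can be replaced by any number above 2, but not by 2. (See Theorem 3.1 and Example 2.1.)
- For the *Tukey model* $(1-\theta)N+\theta N_d(0,\Sigma)$ with $d$ large, (1) holds for all $\theta$ and all $\Sigma$ with $\det\Sigma\ge1$ if $\alpha\le(1-\eta)(\log d)^2/(2d)$. It can fail by a power of $d$ if $(1+\eta)(\log d)^2/(2d)\le\alpha<1/2$. (See Theorem 4.1.)

We know of no earlier result giving (1) for these classes without nesting. The standard contamination bound $D^\alpha((1-\theta)N+\theta Q)\supset D^{\alpha/(1-\theta)}(N)$, familiar from robustness studies such as Donoho and Gasko (1992) and Chen and Tyler (2002), always loses volume. The influence functions of Wang and Serfling (2006) describe infinitesimal contamination.

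Depth regions are also floating bodies (Nagy, Schütt, and Werner (2019)). One might therefore try the logarithmic Brunn–Minkowski inequality of Böröczky, Lutwak, Yang, and Zhang (2012), a proof of which was announced by OpenAI (2026). But a quantile of a mixture can lie far below the geometric mean of the component quantiles, and this is what produces the thresholds. We use instead the contact points of the John ellipsoid, in the spirit of Ball (1991). The number $2d$ arises here for the same reason as in the quantitative Helly theorem of Bárány, Katchalski, and Pach (1982).

Section 2 gives two counterexamples, Section 3 the lower bounds for normal mixtures, and Section 4 the analysis of the Tukey model.

We close this section with notation. Let $\psi$ and $\bar\Phi$ be the standard normal density and survival function. For $0<\alpha<1/2$, define $z$ and $h$ by $\bar\Phi(z)=\alpha$ and $h=\psi(z)$. With $B$ the unit ball and $\omega_d$ its volume, $\varphi^\alpha(N)=\omega_dz^d$. We shall use
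$$t\le\psi(t)/\bar\Phi(t)\le t+1/t\quad(t>0),\qquad z^2\le2\log(1/\alpha),\qquad\bar\Phi(1)>1/7,\tag{2}$$
and the fact that $\psi/\bar\Phi$ is increasing. If $P$ has a positive density, let $q(u)$ be the upper $\alpha$-quantile of $\langle X,u\rangle$, $X\sim P$. Then
$$D^\alpha(P)=\{x:\langle x,u\rangle\le q(u)\text{ for all unit }u\}.$$

## 2 Limits to the preservation of "more scattered"

**Example 2.1** Let $2\le k\le d$, and let $\theta_1,\dots,\theta_k$ be positive weights with sum one. For small $w>0$, let $\Sigma_j$ be diagonal, with $j$th entry $w^{-2(d-1)}$ and all others $w^2$. Then $P_w=\sum_j\theta_jN_d(0,\Sigma_j)$ belongs to $\mathcal M_d$.

Suppose that $\alpha\ge\max_j\theta_j/2$. For $j\le k$ and small $w$,
$$P_w(x_j\ge\sqrt w)\le\theta_j\bar\Phi(w^{d-1/2})+\bar\Phi(w^{-1/2})<\theta_j/2,$$
since $\bar\Phi(w^{-1/2})$ vanishes faster than any power of $w$. For $j>k$ the probability is $\bar\Phi(w^{-1/2})<\alpha$. Hence $D^\alpha(P_w)\subset[-\sqrt w,\sqrt w]^d$, and $\varphi^\alpha(P_w)\to0$ as $w\to0$.

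With equal weights and $k=d$, this covers every $\alpha\ge1/(2d)$. With $k=2$, a linear map of determinant one takes the first component to $N$. Thus, for every $\theta\in(0,1)$, some normal contaminant more scattered than $N$ yields a mixture that is not. □

We shall see that normal components cannot cause failure at small depths. Other contaminants can.

**Theorem 2.1** *Let $d\ge2$, $0<\alpha<1/2$, and $0<\theta<1$. There is a centrally symmetric $Q$ with smooth positive density such that $Q\overset{sc}{\ge}N$ and $\varphi^\alpha((1-\theta)N+\theta Q)<\varphi^\alpha(N)$.*

PROOF. Let $G$ and $K$ be smooth odd functions with compact support in $\mathbf R\setminus\{0\}$, and let $Y(u)=u_1^2-u_2^2$. We use the following range theorem (Helgason (1999), Chapter I, Section 2). A smooth, even, compactly supported $r(u,t)$ is the Radon transform of a smooth compactly supported function if, for each $k\ge0$, $\int t^kr(u,t)\,dt$ is the restriction to the sphere of a homogeneous polynomial of degree $k$.

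Both $G'(t)Y(u)$ and $K'(t)$ satisfy these conditions and integrate to zero in $t$. Hence, for small $\varepsilon$, there is a symmetric $Q$ with smooth positive density such that
$$Q(\langle x,u\rangle\ge t)=\bar\Phi(t)+\varepsilon G(t)Y(u)+\varepsilon^2K(t).$$

Let $J\subset(0,\infty)$ be a compact interval whose interior contains the positive part of the support of $G$. Uniformly for $t\in J$, the quantile at level $\bar\Phi(t)$ has the following expansion in $C^2$ of the sphere:
$$q=t+\varepsilon\frac{GY}{\psi}+\varepsilon^2\Big(\frac K\psi+\frac{(GG'+tG^2/2)Y^2}{\psi^2}\Big)+O(\varepsilon^3).$$
Being $C^2$-close to a positive constant, $q$ is the support function of the depth region. The volume is $d^{-1}\int q\det(\nabla^2q+qI)$, with the Hessian taken on the sphere. Since $Y$ has mean zero,
$$\frac{\varphi^{\bar\Phi(t)}(Q)}{\omega_dt^d}=1+\varepsilon^2\Big(\frac{dK(t)}{t\psi(t)}+A(t)\Big)+O(\varepsilon^3),\qquad A=c_1GG'+c_2G^2,$$
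where $c_1>0$ and $c_2$ are smooth functions of $t$ not depending on $G$.

Choose $G$ with $G(z)=1$ and $G'(z)$ so large that $A(z)>0$. By a partition of unity, choose $K$ so that

- $dK/(t\psi)+A>0$ on $J$;
- $K\ge0$ on $(0,\infty)\setminus J$;
- $dK(z)/(zh)=-(1+\theta)A(z)/2$.

For small $\varepsilon$, the first property gives $\varphi^{\bar\Phi(t)}(Q)\ge\omega_dt^d$ for $t\in J$. The second gives $D^{\bar\Phi(t)}(Q)\supset tB$ for all other $t>0$. Thus $Q\overset{sc}{\ge}N$.

For the mixture, $G$ and $K$ are replaced by $\theta G$ and $\theta K$. The coefficient of $\varepsilon^2$ at $t=z$ becomes $\theta A(z)\{\theta-(1+\theta)/2\}$, which is negative. □

## 3 Lower bounds for normal mixtures

Call a probability measure $p$ on the unit sphere a *John measure* if
$$\mathrm E_p\,u=0,\qquad\mathrm E_p\,uu'=I/d.$$
By John (1948), a convex body whose inscribed ellipsoid of largest volume is $tB$ admits a finitely supported John measure such that $tu$ lies on the boundary of the body for each $u$ in the support.

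Say that $P$ has property $(E_\alpha)$ if $D^\alpha(P)$ contains an ellipsoid of volume $\omega_dz^d$. This implies (1).

**Lemma 3.1** *Suppose that $P\in\mathcal M_d$ has a point of depth greater than $\alpha$ and lacks $(E_\alpha)$. Then, after a volume-preserving affine transformation, there is a John measure $p$ such that $P(\langle x,u\rangle\ge z)<\alpha$ for all $u$ in its support.*

PROOF. Since $P$ has a density, its depth is continuous, and $D^\alpha(P)$ is a convex body. Transform its largest inscribed ellipsoid to $tB$, where $t<z$, and take $p$ from John's theorem. The class $\mathcal M_d$ is unchanged by the transformation.

A contact point $tu$ has depth exactly $\alpha$, attained by a halfspace $H$ with $tu$ on its boundary. As the density is positive, interior points of $H$ have depth below $\alpha$. Therefore $\partial H$ supports $tB$, and $H=\{\langle x,u\rangle\ge t\}$. The assertion follows from $t<z$. □

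For a component $N_d(\mu,\Sigma)$ and a unit vector $u$, write
$$m=\langle\mu,u\rangle,\qquad\sigma=(u'\Sigma u)^{1/2},\qquad f=\bar\Phi\Big(\frac{z-m}{\sigma}\Big),\qquad T=\alpha+h(m+z\log\sigma).$$
Thus $f$ is the mass of $\{\langle x,u\rangle\ge z\}$, and $T$ is its linearization in $(m,\log\sigma)$. Jensen's inequality gives $\log u'\Sigma u\ge u'(\log\Sigma)u$. Hence, for every John measure,
$$\mathrm E_pT\ge\alpha+\frac{zh}{2d}\log\det\Sigma.\tag{3}$$

**Lemma 3.2** *Let $\alpha\le1/7$. Then $f\ge\min\{T,1/7\}$. Further, for each $\eta\in(0,1)$ there is $\alpha(\eta)>0$ such that $f\ge\min\{T,(1-\eta)/2\}$ whenever $\alpha\le\alpha(\eta)$.*

PROOF. Put $y=(z-m)/\sigma$. For $y>0$, maximizing over $\sigma$ gives
$$T=\alpha+h(z-y\sigma+z\log\sigma)\le\alpha+zh\log(z/y).$$
The function $s\mapsto\bar\Phi(e^s)$ is convex for $s\ge0$. The right side above is its tangent at $s=\log z>0$, evaluated at $\log y$. Thus $f\ge T$ if $y\ge1$, while $f>1/7$ if $y<1$. This proves the first assertion.

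Now let $\bar\Phi(\delta)=(1-\eta)/2$. For $y\ge\delta$ we have $T\le\alpha+zh\log(z/\delta)$, which is at most $1/7$ for small $\alpha$, so that $f\ge T$. For $y<\delta$ we have $f>(1-\eta)/2$. □

These lemmas already settle the case in which no weight is small.

**Theorem 3.1** *Let $P\in\mathcal M_d$ be a finite mixture with all weights at least $\theta_0$. Then $(E_\alpha)$ holds if $\alpha\le\theta_0/7$. It also holds if $\alpha\le\min\{(1-\eta)\theta_0/2,\ \alpha(\eta)\}$.*

PROOF. The mean of any component has depth at least $\theta_0/2>\alpha$. If $(E_\alpha)$ fails, take $p$ from Lemma 3.1. On its support each component satisfies $f<\alpha/\theta_0$, and hence $f\ge T$ by Lemma 3.2. By (3), each component has $\mathrm E_pf\ge\alpha$. Averaging over the components contradicts Lemma 3.1. □

For arbitrary weights, $f<T$ may occur. The next lemma shows that the inequality survives averaging over $p$. Put
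$$S(\mu,\Sigma)=\mathrm E_pf.$$

**Lemma 3.3** *Let $0<\varepsilon<1/2$, let $p$ be a John measure, and let $\det\Sigma\ge1$. If $\alpha\le(1-2\varepsilon)/(2d)$ and $d\ge d(\varepsilon)$, then $S(\mu,\Sigma)\ge\alpha$. The same conclusion holds for every $d\ge2$ if $\alpha$ is sufficiently small in terms of $d$.*

PROOF. We use the following case of the inequality of Carbery and Wright (2001). There is an absolute constant $C_0$ such that every normal vector $X$, possibly degenerate but not identically zero, satisfies
$$\mathrm P\big(|X|\le s(\mathrm E|X|^2)^{1/2}\big)\le C_0s,\qquad s>0.\tag{4}$$
Let $X\sim N_d(\mu,\Sigma)$ and $R^2=\mathrm E|X|^2$.

(a) *Large $R$.* Let $|x|\ge dz/\varepsilon$, and put $v=\langle x,u\rangle/|x|$ and $v_0=z/|x|$. Since $|v|\le1$,
$$(v-v_0)(v+1)\le2\cdot\mathbf 1\{v\ge v_0\}.$$
Taking $\mathrm E_p$ gives
$$p(\langle x,u\rangle\ge z)\ge\tfrac12(1/d-v_0)\ge(1-\varepsilon)/(2d).$$
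If $R\ge C_0dz/\varepsilon^2$, then (4) yields $S\ge(1-\varepsilon)^2/(2d)\ge\alpha$. Assume henceforth that $R<C_0dz/\varepsilon^2$.

(b) *Very small $\alpha$.* Since $|m|,\sigma\le R$, (2) gives
$$T\le\alpha+2zhR\le C(\varepsilon)\,d\alpha\log^{3/2}(1/\alpha).$$
This is at most $1/7$ if $d$ is fixed and $\alpha$ is small, or if $d$ is large and $\alpha\le d^{-2}$. Then $f\ge T$ everywhere, and (3) applies. In particular, the last assertion is proved.

We may now assume that $d$ is large and $d^{-2}\le\alpha\le1/(2d)$. Then
$$1\le z\le2\sqrt{\log d},\qquad h\le z/d,\qquad R\le d^{1.01}.$$
All $o(\cdot)$ terms below are uniform, with $\varepsilon$ fixed.

(c) *An auxiliary bound.* Let $\Gamma$ be positive definite with largest eigenvalue $\tau^2\le d^{1.8}$, and let $y\in\mathbf R^d$. Put $M=|y|$ and $\ell=-(zh/2d)\log\det\Gamma$. We claim that
$$S(y,\Gamma)\ge\min\Big\{\frac{1-\varepsilon}{2d},\ \alpha-\ell+\frac{\varepsilon hM}{4d}\Big\}\quad\text{if }M\ge d^{0.05}\max\{\tau,d^{0.6}\},\tag{5}$$
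and that
$$S(y,\Gamma)\ge\min\Big\{\frac{1-\varepsilon}{2d},\ \alpha-\ell\Big\}\quad\text{for every }y.\tag{6}$$

In this step $m,\sigma,f,T$ refer to $N_d(y,\Gamma)$. With $t=(\log d)^2$, we have $T\le h(m+t)$. If $M\le d^{0.99}$, then $T\le1/7$, and (6) follows from Lemma 3.2 and (3). For larger $M$, (6) follows from (5). It remains to prove (5).

Where $m>z$, we have $f\ge1/2\ge ht$, so $f-T\ge-hm$. Where $m\le z$, we have $T\le1/7$, so $f-T\ge0$; also $f-T\ge-T\ge h(-m-t)$. Therefore
$$f-T\ge h\big[(-m-t)_+-m\,\mathbf 1\{m>z\}\big].\tag{7}$$

We may suppose that $S(y,\Gamma)<(1-\varepsilon)/(2d)$. Put $v=m/M$, so that $|v|\le1$ and $\mathrm E_pv^2=1/d$. We have $f\ge1/2$ where $m>z$, and $f=1-o(1)$ where $v>d^{-0.02}$. Consequently
$$p(m>z)\le\frac1d,\qquad p(v>d^{-0.02})\le\frac{1-\varepsilon/2}{2d},$$
whence
$$\beta:=\mathrm E_p[v\,\mathbf 1\{m>z\}]\le\frac{1-\varepsilon/2+o(1)}{2d}.$$
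Since $\mathrm E_pv_+^2\le\beta+z^2/M^2$, it follows that $\mathrm E_pv_-^2\ge1/d-\beta-o(1/d)$. Moreover,
$$\mathrm E_p(v_--t/M)_+\ge\mathrm E_p\big[v_-(v_--t/M)\big]\ge\mathrm E_pv_-^2-\frac{t}{M\sqrt d}=\mathrm E_pv_-^2-o(1/d).$$
Inserting these bounds in (7) gives
$$\mathrm E_p(f-T)\ge hM\big(1/d-2\beta-o(1/d)\big)\ge\frac{\varepsilon hM}{4d}.$$
Together with (3), this proves (5).

(d) *Conclusion.* Let $\lambda_i$ be the eigenvalues of $\Sigma$. If all are at most $d^{1.8}$, apply (6) to $(\mu,\Sigma)$, for which $\ell\le0$.

Otherwise, obtain $\Gamma$ from $\Sigma$ by truncating its eigenvalues at $\tau^2=d^{1.2}$, and let $Y\sim N_d(\mu,\Sigma-\Gamma)$. Then
$$S(\mu,\Sigma)=\mathrm E\,S(Y,\Gamma).$$
Put $W^2=\operatorname{tr}(\Sigma-\Gamma)$, so that $d^{0.9}/2\le W\le d^{1.01}$. Using $\det\Sigma\ge1$, the bound $\log s\le\sqrt{s^2-1}$ for $s\ge1$, and the Cauchy–Schwarz inequality, we obtain
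$$\ell\le\frac{zh}{d\tau}\sum_i\sqrt{(\lambda_i-\tau^2)_+}\le zhWd^{-1.1}=:\ell_0.$$
Observe that $\ell_0=o(1/d)$ and $\ell_0=o(hW/d)$.

By (4), $|Y|\ge W/(2C_0)$ with probability at least $1/2$. On this event (5) applies and gives $S(Y,\Gamma)\ge\alpha+\ell_0$. Elsewhere (6) gives $S(Y,\Gamma)\ge\alpha-\ell_0$. Taking expectations completes the proof. □

**Theorem 3.2** *For each $\eta\in(0,1)$ and all sufficiently large $d$, every $P\in\mathcal M_d$ has property $(E_\alpha)$, and hence satisfies (1), for*
$$0<\alpha\le\frac{1-\eta}{2d}.$$
*There is also an absolute constant $c>0$ such that this conclusion holds for every $d\ge2$ and $0<\alpha\le c/d$. On the other hand, $\inf_{P\in\mathcal M_d}\varphi^\alpha(P)=0$ for every $d\ge2$ and $\alpha\ge1/(2d)$.*

PROOF. Every distribution has a point of depth at least $1/(d+1)>\alpha$ (see Donoho and Gasko (1992)). If $(E_\alpha)$ fails, Lemma 3.1 provides a John measure for which the average of $S(\mu,\Sigma)$ over the mixing distribution is less than $\alpha$. This contradicts Lemma 3.3 with $\varepsilon=\eta/2$.

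For the second assertion, use the first with $\eta=1/2$, and treat the finitely many remaining dimensions by the last statement of Lemma 3.3. The third assertion is Example 2.1. □

**Remarks 3.1** (1) No symmetry of $P$ and no moment condition on the mixing distribution is required. The bound is attained by $P=N$.

(2) By Theorem 3.1 and Example 2.1, the threshold for $k\le d$ equally weighted components is $(1+o(1))/(2k)$ as $k\to\infty$, uniformly in $d$. □

## 4 The Tukey model with arbitrary covariance

Now let $P_{\theta,\Sigma}=(1-\theta)N+\theta N_d(0,\Sigma)$, and define the worst-case ratio
$$r_d(\alpha)=\inf\Big\{\frac{\varphi^\alpha(P_{\theta,\Sigma})}{\varphi^\alpha(N)}:\ 0\le\theta\le1,\ \det\Sigma\ge1\Big\}.$$
The extreme case is a contaminant concentrated near a line. It makes the depth region resemble a cylinder, whose volume exceeds that of its inscribed ellipsoid by a factor of order $\sqrt d$. We must therefore estimate the volume directly.

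**Theorem 4.1** *For each $\eta\in(0,1/2)$ there is a constant $C(\eta)$ such that, for all sufficiently large $d$,*

(i) $r_d(\alpha)=1$ *if* $0<\alpha\le(1-\eta)(\log d)^2/(2d)$;

(ii) $r_d(\alpha)\le C(\eta)\,d^{-\eta/5}$ *if* $(1+\eta)(\log d)^2/(2d)\le\alpha<1/2$.

PROOF OF (i). By Theorem 3.2 we may assume $\alpha\ge1/(4d)$, so that $z^2=(2+o(1))\log d$. Scaling $\Sigma$ down shrinks the depth region, so take $\det\Sigma=1$. Applying $\Sigma^{-1/2}$ if necessary, take $\theta\le1/2$. By Theorem 3.1 we may further assume $0<\theta<2(1+\eta)\alpha$. Let $L^2$ be the largest eigenvalue of $\Sigma$, with eigenvector $e_1$.

(a) *The case $L\le d^{10}$.* For a unit vector $u$ and $\sigma=(u'\Sigma u)^{1/2}$,
$$P_{\theta,\Sigma}(\langle x,u\rangle\ge z\sigma^\theta)=(1-\theta)\bar\Phi(z\sigma^\theta)+\theta\bar\Phi(z\sigma^{\theta-1}).$$
By Lemma 3.2, the two values of $\bar\Phi$ are at least
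$$\min\{\alpha-zh\theta\log\sigma,\ 1/7\}\quad\text{and}\quad\min\{\alpha+zh(1-\theta)\log\sigma,\ 1/7\}.$$
The second minimum equals its first entry, since $zh\log d\to0$. If the first does too, the weighted sum of the minima is $\alpha$. Otherwise the first summand alone is at least $1/14\ge\alpha$.

Thus $q(u)\ge z\sigma^\theta\ge z|\Sigma^{\theta/2}u|$, the last step by Jensen's inequality. Hence the depth region contains $z\Sigma^{\theta/2}B$, whose volume is $\omega_dz^d$.

(b) *The case $L>d^{10}$.* Define $z_1<z_2$ by
$$(1-\theta)\bar\Phi(z_1)=\alpha,\qquad(1-\theta)\bar\Phi(z_2)=\alpha-\theta/7,$$
and put $a=d\log(z_2/z_1)$ and $b=d\log(z/z_1)$. Both $z_i$ are $(1+o(1))z$. By (2),
$$b=(1+o(1))\frac{d\theta}{z^2},\qquad(1-o(1))\frac{d\theta}{7\alpha z^2}\le a=o(d).$$
Consequently
$$b\le8\alpha a,\qquad b\le\tfrac12(1-\eta^2+o(1))\log d.\tag{8}$$

For all unit $u$ we have $q(u)\ge z_1$. If $|u_1|\ge z_2/L$, then $\sigma\ge z_2$, and $\bar\Phi(1)>1/7$ gives $q(u)\ge z_2$. Writing $x_\perp=(x_2,\dots,x_d)$, we conclude that the depth region contains
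$$z_1B\ \cup\ \{x:\ |x|\le z_2,\ |x_\perp|\le z_1-z_2^2/L\}.$$
Let $g$ be $\sqrt d$ times the first coordinate of a uniform random unit vector. Since $(1-z_2^2/(Lz_1))^d\ge1/2$, integration in polar coordinates gives
$$\frac{\varphi^\alpha(P_{\theta,\Sigma})}{\omega_dz^d}\ge e^{-b}\,\mathrm EV,\qquad V=\max\Big\{1,\ \min\big[e^a,\ \tfrac12(1-g^2/d)^{-d/2}\big]\Big\}.$$
It remains to show that $\mathrm EV\ge e^b$.

Suppose that $a\le81$. Then $V=e^a$ whenever $g^2\ge164$, an event whose probability is at least an absolute constant $c>0$ for large $d$. Hence $\mathrm EV\ge1+ca\ge e^{8\alpha a}\ge e^b$.

Suppose that $a>81$. For large $d$, the density of $g$ is at least $\frac13(1-g^2/d)^{d/2}$. On $g^2\le a$ we have $(1-g^2/d)^{-d/2}\le e^a$, because $a\le d/2$. Integration over this interval gives $\mathrm EV\ge\sqrt a/3$. If $b\le1$, this exceeds $e^b$. If $b>1$, the first part of (8) gives $a\ge1/(8\alpha)\ge d/(4\log^2d)$, and the second part again yields $\sqrt a/3\ge e^b$.

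Thus $r_d(\alpha)\ge1$, and $\theta=0$ gives equality. □

PROOF OF (ii). For $\alpha\ge1/4$, Example 2.1 with two equal weights gives $r_d(\alpha)=0$. Let $\alpha<1/4$, and take
$$\theta=2\alpha(1-\eta/4),\qquad\Sigma=\operatorname{diag}(w^{-2(d-1)},w^2,\dots,w^2),\qquad w\to0.$$
The quantiles in directions orthogonal to $e_1$ tend to $z_1$, and those in the directions $\pm e_1$ tend to $z_3$, where
$$(1-\theta)\bar\Phi(z_1)=\alpha,\qquad(1-\theta)\bar\Phi(z_3)=\eta\alpha/4.$$
The depth region lies in the cylinder determined by these quantiles. Therefore
$$r_d(\alpha)\le2\,\frac{z_3}{z}\,\frac{\omega_{d-1}}{\omega_d}\Big(\frac{z_1}{z}\Big)^{d-1}.$$

Here $\omega_{d-1}/\omega_d\le\sqrt d$. By (2), $z_3\le z+z^{-1}\log(4/\eta)$, so $z_3/z$ is bounded in terms of $\eta$. Also by (2), $z-z_1\ge\theta/(z+1/z)$ and $z^2\le2\log d$. Since $\theta\ge(1+\eta/2)(\log d)^2/d$, we obtain, for large $d$,
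$$(d-1)\log\frac z{z_1}\ge\frac{(d-1)\theta}{2\log d+1}\ge\Big(\frac12+\frac\eta5\Big)\log d.$$
This proves (ii). □

**Remarks 4.1** For centered normal mixtures with unrestricted weights, the threshold is thus asymptotic to $(\log d)^2/(2d)$ with two components and to $1/(2d)$ with $d$ or more. We leave open its behavior for an intermediate number of components. □

## References

[1] Ball, K. (1991). Volume ratios and a reverse isoperimetric inequality. *J. London Math. Soc.* **44** 351–359.

[2] Bárány, I., Katchalski, M., and Pach, J. (1982). Quantitative Helly-type theorems. *Proc. Amer. Math. Soc.* **86** 109–114.

[3] Bickel, P. J., and Lehmann, E. L. (1976). Descriptive statistics for nonparametric models. III. Dispersion. *Ann. Statist.* **4** 1139–1158.

[4] Böröczky, K. J., Lutwak, E., Yang, D., and Zhang, G. (2012). The log-Brunn–Minkowski inequality. *Adv. Math.* **231** 1974–1997.

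[5] Carbery, A., and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbf R^n$. *Math. Res. Lett.* **8** 233–248.

[6] Chen, Z., and Tyler, D. E. (2002). The influence function and maximum bias of Tukey's median. *Ann. Statist.* **30** 1737–1759.

[7] Donoho, D. L., and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* **20** 1803–1827.

[8] Helgason, S. (1999). *The Radon Transform*, 2nd edition. Birkhäuser, Boston.

[9] John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, pp. 187–204. Interscience, New York.

[10] Nagy, S., Schütt, C., and Werner, E. M. (2019). Halfspace depth and floating body. *Statist. Surveys* **13** 52–118.

[11] OpenAI (2026). The logarithmic Brunn–Minkowski conjecture. Preprint, github.com/openai/math.

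[12] Wang, J., and Serfling, R. (2006). Influence functions for a general class of depth-based generalized quantile functions. *J. Multiv. Analysis* **97** 810–826.

[13] Zuo, Y., and Serfling, R. (2000). Nonparametric notions of multivariate "scatter measure" and "more scattered" based on statistical depth functions. *J. Multiv. Analysis* **75** 62–78. Numbered results refer to the manuscript of June 1999.
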